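# Analyzing the limits of regularization as a remedy for decision tree bias

Claude

*Autonomous unpublished manuscript*

**Abstract:** Decision trees fit to purity can overestimate the prevalence of a minority class, and regularization has been proposed as a remedy. We determine how much this remedy can guarantee. Consider $n$ observations, $m$ predictors, a prevalence of order $p$, and trees with $L$ leaves. First, we show that a maximum depth, a minimum leaf size, and pruning can each create a bias of order $\sqrt{pL\log m/n}$, on data for which the tree fit to purity is essentially unbiased. We then prove a lower bound for every procedure that fills at most $L$ leaves with training proportions, however it chooses its splits. If its Brier score is guaranteed to be within $\varepsilon p$ of the best tree of that size, for small $\varepsilon$, then its worst-case bias towards the minority class is at least of order $L\log m/(n\varepsilon)$. An explicit procedure attains this trade-off up to a constant factor when $p$ is fixed or at least $1/m$. Calibration that preserves the training mean does not escape the bound, but calibration on held-out data does.

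## 1. Introduction

Models for rare events, such as wildfires or diseases, are often used to forecast how many events will occur. For this purpose, the average predicted probability on new data should match the true prevalence. A decision tree matches the prevalence exactly on its training data, because each leaf predicts its own proportion of positive cases. On new data, it need not.

Trees have long been thought to favour the majority class (e.g., Japkowicz and Stephen, 2002). Phelps et al. (2024) observed the opposite for trees fit to purity, and Phelps et al. (2025) proved that a bias towards the minority class occurs in two simplified settings. The latter study proposed reducing it by pruning, limiting depth, setting a minimum node size, or calibrating afterwards. It left the effectiveness of these remedies to future work.

Here we ask how far such remedies can go. We first review what is known. We then show that each of the three forms of regularization can itself cause a bias. Next, we prove that no way of choosing splits avoids the problem, and we find the trade-off between bias and accuracy. We close with the implications for calibration.

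## 2. Literature review

Two parts of Phelps et al. (2025) motivate our work. The first is a deterministic example with one predictor, in which the bias comes from placing a threshold midway between two observations. For a fixed process, this effect is of order at most $1/n$. The second is a simulation in which limiting the depth to two moved the ratio of predicted to true prevalence from 1.1019 to 0.9917. In that simulation, a tree of depth two describes the true probabilities exactly. The limit therefore never forces the tree to give up one useful split in favour of another. We show that this forced choice is a separate source of bias.

It is well known that using the same data to choose and to fill leaves biases individual leaf estimates. This motivates the honest trees of Athey and Imbens (2016). Wager and Walther (2015) bound leaf errors uniformly over trees, and Xu et al. (2026) bound the risk of optimal trees of a given size. These results give no lower bound on the bias of the average prediction, in which leaf errors can cancel. Indeed, greedy trees are unbiased when the regression function is constant and the noise is symmetric (Cattaneo et al., 2025).

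The mechanism we study is a winner's curse. Russo and Zou (2020) bound such selection biases from above and observe that selecting on a subsample reduces them. Berman et al. (2026) compare the bias and regret of particular methods. The closest work technically is that of Steinke and Ullman (2017) on differential privacy. They use a conjugate prior to show that accurately selecting large means forces correlation with the sampling error. We borrow this "fingerprinting" argument in Step 2 of the proof of Theorem 3. Our contributions are a construction under which it applies to arbitrary trees and gives a prevalence bias of either sign, a matching upper bound, and examples for the standard greedy algorithm.

## 3. Investigating the bias of regularized trees

The data are $n$ independent draws of $(X,Y)\in\mathbb R^m\times\{0,1\}$ from a process $P$ with prevalence $\theta=P(Y=1)$. We write $Pg$ for the mean of a function $g$ under $P$. A tree $f$ has splits of the form $x_j\le t$, leaf values in $[0,1]$, and $|f|$ leaves. Its Brier score is $R_P(f)=P(Y-f(X))^2$. The prevalence estimate of a fitted tree $\hat f$ is $P_E=P\hat f$, and its bias is $\mathbb E[P_E]-\theta$.

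The *greedy tree* is that of Breiman et al. (1984), with the Gini criterion, midpoint thresholds, and arbitrary tie-breaking. Each split thus minimizes the training squared error. Throughout, $0<p<1/2$, and $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 3.1 A deterministic case with one predictor

We start with a minority class that occupies the middle of the range of a uniform predictor.

**Theorem 1** *Let $X\sim\mathrm{Unif}(0,1)$, and let $Y=1$ exactly when $|X-1/2|<p/2$. As $n\to\infty$ with $p$ fixed, the bias of the greedy tree fit to purity is exponentially small. The greedy tree of depth one has*

$$\mathbb E[P_E]-p=(1+o(1))\,\frac{p}{1+p}\sqrt{\frac{2(1-p)}{\pi n}} .$$

**Proof:** Let $h=\min\{p,(1-p)/2\}$. At either class boundary, let $G_-$ and $G_+$ be the distances to the nearest observations on the two sides, truncated at $h$. They have the same distribution, with mean at most $1/n$. Truncation has exponentially small probability. When it does not occur, the midpoint between the two observations differs from the boundary by $(G_+-G_-)/2$. We work outside the truncation events.

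Let there be $N_1$ negative cases on the left, $K$ positive cases, and $N_2$ negative cases on the right. A greedy split maximizes the sum, over the two children, of the squared number of positives divided by the child's size. Within a group of negatives, this sum increases towards the class boundary. After $j$ positives, it equals $j^2/(N_1+j)+(K-j)^2/(N_2+K-j)$, which is strictly convex in $j$. The first split is therefore at a class boundary, and it removes the larger group of negatives.

The tree fit to purity then splits at the other boundary. Since $G_+-G_-$ has mean zero, the first claim follows.

The tree of depth one has one nonzero leaf. Its length is $(1+p)/2$, up to an error with mean absolute value $O(1/n)$. With $W=|N_1-N_2|$, its value is

$$\frac{K}{K+\min(N_1,N_2)}=\frac{2K}{n+K}+\frac{2K}{n+K-W}\cdot\frac{W}{n+K}.$$

The first term has mean $2p/(1+p)+O(1/n)$, by Taylor's theorem. The second is at most $W/n$, so it is uniformly integrable after multiplication by $\sqrt n$. Since $(N_1-N_2)/\sqrt n$ converges in distribution to $N(0,1-p)$, its mean is asymptotic to $2p(1+p)^{-2}\sqrt{2(1-p)/(\pi n)}$. Multiplying by $(1+p)/2$ completes the proof. □

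The tree can remove only one group of negatives. It keeps the group that happens to be under-represented in the sample, so the remaining leaf looks richer in positives than it is.

### 3.2 The case of many predictors and many leaves

#### *3.2.1 A special case: The greedy algorithm*

We next show that this effect accumulates over leaves and predictors. By *pruning with parameter $\lambda$*, we mean choosing the pruned subtree of the tree fit to purity that minimizes the training mean squared error plus $\lambda|f|$.

**Theorem 2** *Let $D\ge1$, $m\ge2D$, and $a=p/2^{D-1}$. There is a process with prevalence $p$ and an outcome determined by $m$ binary predictors for which the following holds whenever $n\ge2$ and $np\ge C\,2^DD^2\log m\log n$. The greedy tree fit to purity has $P_E=p$ with probability at least $1-n^{-2}$. However, the greedy tree has*

$$\mathbb E[P_E]-p\ \ge\ c\sqrt{\frac{p\,2^D\log m}{n}}$$

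*under each of the following: a maximum depth of $D$; a minimum leaf size between $na/50$ and $na/2$; or pruning with $a/50\le\lambda\le a/10$. Another process gives the same result with the sign of the bias reversed.*

**Proof:** Put $d=D-1$, $t=1/(10D)$, $\kappa=p/(100(1-p))$, and $r=\lfloor\log_2(m-d)\rfloor\ge\frac14\log_2m$. Draw $Y\sim\mathrm{Bernoulli}(p)$. Given $Y$, draw independent signs $X_1,\dots,X_d\in\{\pm1\}$, each with mean $t(2Y-1)$. Independently of these given $Y$, draw signs $W_s$, indexed by $s\in\{\pm1\}^r$, as follows.

- If $Y=1$, every $W_s$ is $1$.
- If $Y=0$, then with probability $1-\kappa$ every $W_s$ is $-1$. Otherwise, choose $(i,e)$ uniformly from $\{1,\dots,r\}\times\{\pm1\}$ and set $W_s=es_i$.

The predictors are $X_1,\dots,X_d$ and the $2^r$ variables $Z_s=W_sX_1\cdots X_d$. Any remaining predictors are constant.

Each value $b$ of $(X_1,\dots,X_d)$ defines a *block*. A block has two *heavy* support points, one from each class, and $2r$ *light* negative points, indexed by $(i,e)$. All these points have distinct predictor vectors. Since $(1-t)^d\ge0.9$ and $(1+t)^d\le1.11$, each heavy point has probability at least $0.891a$. The light points of a block have a common probability $w_b$, with $0.009a\le2rw_b\le0.0111a$.

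Let $\mathcal E$ be the event that the count at every support point is within a factor $1\pm\gamma$ of its mean, where $\gamma=t/100$. Chernoff's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-n^{-2}$ when $C$ is large. On $\mathcal E$, each heavy point has at least $0.89na$ observations, and the light points of a block have at most $0.012na$ in total. Every support point is observed, so the tree fit to purity has $P_E=p$.

We now identify the greedy tree on $\mathcal E$. At any node, it chooses the nonconstant predictor with the largest score, where the score is the absolute difference between the two class means divided by the predictor's standard deviation in the node.

Consider a node obtained by fixing all but $j\ge1$ of $X_1,\dots,X_d$. In the population, a free $X_i$ has class means $\pm t$. Up to a common sign, $Z_s$ has class means $t^j$ and $-(1-\kappa)(-t)^j$, which differ by at most $\max(\kappa t,2t^2)\le t$. On $\mathcal E$, each class mean changes by at most $3\gamma$, and each variance is between $0.98$ and $1$. A free $X_i$ therefore scores at least $1.94t$, while each $Z_s$ scores at most $1.08t$. Thus the nodes at depth $d$ are the blocks.

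In block $b$, let $K_b$ be the number of positives and let $N_{b,i,e}$ be the light counts. Splitting on $Z_s$ creates a pure negative leaf, and leaves the positives with the light points $(i,s_i)$. The best choice leaves them with $U_b=\sum_i\min_eN_{b,i,e}$ negatives. Call the resulting tree of depth $D$ the tree $T$.

All three forms of regularization return $T$ on $\mathcal E$. This is immediate for the maximum depth. For the minimum leaf size, every leaf of $T$ contains a heavy point, whereas any further split creates a child containing only light points. For pruning, splits below a leaf of $T$ reduce the error by at most $0.012a<\lambda$ in total, so none is kept. Conversely, a leaf consisting of $J$ whole blocks has error at least $0.44aJ$. Restoring the subtree of $T$ below it gives error at most $0.012aJ$ and adds a penalty of at most $0.2aJ$. Hence all of $T$ is kept.

Let $V_b$ be the probability of the leaf containing the positives of block $b$. It does not depend on the chosen $s$. On $\mathcal E$, we have $P_E=\sum_bV_bK_b/(K_b+U_b)$. Let $Q$ be the same sum with $U_b$ replaced by $U'_b=\sum_iN_{b,i,1}$, taking $0/0=0$. This is the prevalence estimate of a fixed partition. The proportion in a fixed leaf is unbiased given that the leaf is nonempty, so $\mathbb E[Q]\ge p-n^{-2}$. On $\mathcal E$,

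$$P_E-Q=\sum_b\frac{K_b}{K_b+U_b}\cdot\frac{V_b}{K_b+U_b'}\,(U'_b-U_b)\ \ge\ \frac1{2n}\sum_b(U'_b-U_b).$$

Write $F_{b,i}=N_{b,i,1}-N_{b,i,-1}$, which is symmetric about zero. Allowing for the complement of $\mathcal E$, we obtain

$$\mathbb E[P_E]-p\ \ge\ \frac1{4n}\sum_{b,i}\mathbb E|F_{b,i}|-\frac3{n^2}.$$

Hölder's inequality gives, for any nonzero bounded random variable $F$,

$$\mathbb E|F|\ge(\mathbb EF^2)^{3/2}/(\mathbb EF^4)^{1/2}.\tag{1}$$

Here $\mathbb EF_{b,i}^2=2nw_b\ge1$ and $\mathbb EF_{b,i}^4\le4(2nw_b)^2$, so $\mathbb E|F_{b,i}|\ge\frac12\sqrt{0.009na/r}$. Summing the $2^dr$ terms gives the stated bound, with the term $3n^{-2}$ absorbed when $C$ is large.

To reverse the sign, exchange the roles of the classes and take $\kappa=1/100$. The bounds on the heavy and light probabilities still hold, so the same proof applies. □

#### *3.2.2 Assumptions on the fitting procedure*

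Theorem 2 might be blamed on greediness or on the Gini criterion. We therefore consider arbitrary, possibly randomized, procedures. We make two assumptions.

First, the procedure is *mean-preserving*: $\sum_i\hat f(X_i)=\sum_iY_i$. This holds whenever the leaves predict their training proportions.

Second, the procedure must learn something, since a tree with no splits is trivially unbiased. Fix $L\ge2$. Let $\mathcal T$ be the class of trees with at most $L$ leaves or, if $L=2^D$, optionally the class of trees of depth at most $D$. A procedure is *$\varepsilon$-accurate* if

$$\mathbb E\big[R_P(\hat f)+\lambda|\hat f|\big]\le R_P(f)+\lambda|f|+\varepsilon p\tag{2}$$

for every $f\in\mathcal T$ and every $P$ with $p/2\le\theta\le p$. Always predicting zero has Brier score $\theta$, so $\varepsilon$ is a relative error. We allow either of two forms of regularization.

- *A size limit:* $\lambda=0$, and $\hat f$ always belongs to $\mathcal T$.
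- *A size penalty:* $\lambda$ is a fixed number in $[p/(100L),\,p/(50L)]$, and $\hat f$ may be any tree.

The second form is the objective that pruning targets. Any $0<\lambda\le p/200$ is covered by taking $L=\lceil p/(100\lambda)\rceil$.

#### *3.2.3 The general case: Any tree-fitting procedure*

**Theorem 3** *Let $m\ge2$, $L\ge2$, and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is an absolute constant. For every mean-preserving, $\varepsilon$-accurate procedure, there is a process with $p/2\le\theta\le p$ and an outcome determined by the predictors for which*

$$\mathbb E[P_E]-\theta\ \ge\ c\,\frac{L\log m}{n\varepsilon}.$$

*There is another such process for which $\theta-\mathbb E[P_E]$ satisfies the same bound.*

**Proof:** We construct a random process and bound the average bias. To cover both signs at once, write $\theta_y=P(Y=y)$ and consider two cases. In the first, $(p_0,p_1)=(1,p)$ and $\theta_1$ is uniform on $[p/2,p]$. In the second, $(p_0,p_1)=(p,1)$ and $\theta_0$ is uniform on $[p/2,p]$. In both, $p_y/2\le\theta_y\le p_y$. We prove a bias towards class 1 in both cases. The first case gives the first claim. The second gives the second claim after replacing $Y$ by $1-Y$ and $\hat f$ by $1-\hat f$.

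*Step 1: The construction.* Put $r=\lfloor\log_2m\rfloor$, $B=\lfloor L/2\rfloor$, and $w=p/(1000Lr)$. Index $2^r$ predictors by $s\in\{\pm1\}^r$, and let any others be copies of one of these. There are two kinds of support points.

- For $1\le j\le L$, the *heavy* point $h_j$ has all predictors equal to $j$. Its label is 0 for odd $j$ and 1 for even $j$.
- For $1\le b\le B$, $1\le i\le r$, and $e=\pm1$, the *light* point $z_{b,i,e}$ has label 0. Its predictor $s$ equals $2b$ if $s_i=e$, and $2b-1$ otherwise.

Block $b$ consists of $h_{2b-1}$, $h_{2b}$, and the points $z_{b,i,e}$.

Let $\mu_1$ be uniform on the points with label 1. Let $\mu_0$ give mass $w/p_0$ to each light point and divide the rest, which is at least $0.999$, equally among the heavy points with label 0. Put $\mu=\theta_0\mu_0+\theta_1\mu_1$. Under $\mu$, each heavy point has mass at least $a:=p/(2L)$. Any $r$ light points have total mass $u:=r\theta_0w/p_0\le a/500$.

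For a list $S=(s_1,\dots,s_B)$ of predictors, define a tree $f_S$ with one split at each threshold $j+\frac12$, for $1\le j<L$. The split at $2b-\frac12$ uses predictor $s_b$, and the other splits use any fixed predictor. Arrange the splits as a binary search tree of depth $\lceil\log_2L\rceil$, so that $f_S\in\mathcal T$. Each leaf predicts its $\mu$-mean of $Y$.

Thus $f_S$ equals $v$ on the points $h_{2b}$ and $z_{b,i,s_{b,i}}$, and is zero on the rest of the support, where

$$v=\frac{\theta_1/B}{\theta_1/B+u}\ge0.99 .$$

All the trees $f_S$ have the same Brier score under $\mu$.

Under a size limit, (2) with $f=f_S$ remains true if we change $\lambda$ to $p/(100L)$, because $|\hat f|\le L=|f_S|$. We may therefore assume that $a/50\le\lambda\le a/25$. Appendix 1 shows that for every tree $f$ there is an $S$ with

$$R_\mu(f)+\lambda|f|-R_\mu(f_S)-\lambda L\ \ge\ \tfrac14\,\mu(f-f_S)^2.\tag{3}$$

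We now perturb $\mu$ to break the ties among the trees $f_S$. Take $\varepsilon_0=10^{-9}$, $\delta=10^5\varepsilon$, and $\alpha=1/(w\delta^2)$. Draw $P_0$ and $P_1$ independently of each other and of $\theta_1$, where $P_y$ is Dirichlet with parameters $\alpha p_y\mu_y(z)$ on the points with label $y$. The process is $P=\theta_0P_0+\theta_1P_1$. Expectations below include the draw of $P$. Define

$$\sigma=\sum_yp_y(\mu_y-P_y),\qquad \chi^2=\sum_z\frac{(P(z)-\mu(z))^2}{\mu(z)},\qquad\Gamma=\max_S\sigma f_S .$$

*Step 2: An expression for the bias.* Let $n_y$ be the number of observations in class $y$, and let $n(z)$ be the number at a point $z$ of that class. Given the data and the procedure's internal randomness, $P_y(z)$ has mean $(\alpha p_y\mu_y(z)+n(z))/(\alpha p_y+n_y)$. Hence $n_yP_y(z)-n(z)$ and $\alpha p_y(\mu_y(z)-P_y(z))$ have the same conditional mean. Multiplying by $\hat f(z)$, summing, and using mean preservation gives

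$$\mathbb E\Big[\sum_yn_yP_y\hat f-n_1\Big]=\alpha\,\mathbb E[\sigma\hat f].$$

Since $P_E=\sum_y\theta_yP_y\hat f$, it follows that

$$n\,\mathbb E[P_E-\theta_1]=\alpha\,\mathbb E[\sigma\hat f]-\mathbb E\big[(n_1-n\theta_1)(P_1\hat f-P_0\hat f)\big].$$

To bound the last term, fix $P_0$ and $P_1$, and let $G(\theta_1)$ be the conditional mean of $P_1\hat f-P_0\hat f$. It is a polynomial with $|G|\le1$. Differentiating the binomial probabilities shows that the last term has conditional mean $\varphi(\theta_1)G'(\theta_1)$, where $\varphi(x)=x(1-x)$. The range of $\theta_1$ has length $p/2$, and on it $\varphi$ is monotone and at most $p$. Integration by parts gives $|\int\varphi G'|\le2p$. Therefore

$$n\,\mathbb E[P_E-\theta_1]\ \ge\ \alpha\,\mathbb E[\sigma\hat f]-4.\tag{4}$$

*Step 3: Accuracy forces $\sigma\hat f$ to be large.* Let $S^*$ attain $\Gamma$, and put

$$\Delta=R_P(\hat f)+\lambda|\hat f|-R_P(f_{S^*})-\lambda L.$$

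Since $S^*$ depends only on $P$, (2) gives $\mathbb E[\Delta\mid P]\le\varepsilon p$.

On class 1, both $f_S$ and its squared error are constant. On class 0, its squared error is $f_S^2=vf_S$. Thus, for every $S$,

$$R_P(f_S)=R_\mu(f_S)-\beta\,\sigma f_S,\qquad\text{where }\beta=v\theta_0/p_0\in[\tfrac13,1].\tag{5}$$

Choose $S$ for $\hat f$ as in (3), and let $\rho^2=\mu(\hat f-f_S)^2$. By the Cauchy–Schwarz inequality, any function $g$ satisfies $|(P-\mu)g|\le\chi\sqrt{\mu g^2}$. Since $p_y/\theta_y\le2$, it also satisfies $|\sigma g|\le2\chi\sqrt{\mu g^2}$. The squared errors of $\hat f$ and $f_S$ differ by at most $2|\hat f-f_S|$. Hence (3) and (5) give, respectively,

$$R_P(\hat f)+\lambda|\hat f|-R_P(f_S)-\lambda L\ge\rho^2/4-2\chi\rho,$$

$$R_P(f_S)-R_P(f_{S^*})=\beta(\Gamma-\sigma f_S)\ge\beta(\Gamma-\sigma\hat f)-2\chi\rho.$$

Adding these, and using $\rho^2/4-4\chi\rho\ge-16\chi^2$, yields $\Delta\ge\beta(\Gamma-\sigma\hat f)-16\chi^2$. We take the mean given $P$, divide by $\beta$, and average over $P$ to obtain

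$$\mathbb E[\sigma\hat f]\ \ge\ \mathbb E[\Gamma]-3\varepsilon p-48\,\mathbb E[\chi^2].\tag{6}$$

*Step 4: Evaluating the bound.* The variance of $P_y(z)$ is at most $\mu_y(z)/(\alpha p_y)$, and there are at most $2Lr$ support points. Therefore $\mathbb E[\chi^2]\le2Lr/\alpha=p\delta^2/500$.

The maximum defining $\Gamma$ is taken separately over each pair of light points:

$$\Gamma=p_0v\sum_{b,i}\max_e\,(\mu_0-P_0)(z_{b,i,e}).$$

The total $P_0$-mass of a pair has mean $2w/p_0$. It is independent of the share $\xi$ taken by the first point, which is $\mathrm{Beta}(A,A)$ with $A=\delta^{-2}\ge1$. Each maximum thus has mean $(w/p_0)\mathbb E|2\xi-1|$.

The second and fourth moments of $2\xi-1$ are $1/(2A+1)$ and $3/((2A+1)(2A+3))$. By (1), $\mathbb E|2\xi-1|\ge\delta/3$. Since $B\ge L/3$, we get $\mathbb E[\Gamma]\ge0.99\,Brw\delta/3\ge10^{-4}p\delta=10\varepsilon p$.

Substituting into (6) gives $\mathbb E[\sigma\hat f]\ge(7-10^9\varepsilon)\varepsilon p\ge6\varepsilon p$. By (4),

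$$n\,\mathbb E[P_E-\theta_1]\ \ge\ 6\cdot10^{-7}\,\frac{Lr}{\varepsilon}-4\ \ge\ 5\cdot10^{-7}\,\frac{Lr}{\varepsilon}.$$

Some realization of $P$ has at least this average bias, and $r\ge\frac12\log m$. □

Equation (5) explains the result. Among the competing trees, a lower Brier score is the same thing as a lower average prediction. A procedure can find a good tree only by preferring those whose average prediction looks low in the sample. On new data, that average rises.

#### *3.2.4 Matching upper bounds*

We now show that neither Theorem 2 nor Theorem 3 can be substantially strengthened. Let $H=L\log(m/p)$.

**Theorem 4** *Let $m\ge2$, $L\ge2$, and $np\ge H$.*

*(a) Every mean-preserving procedure that returns at most $L$ leaves has $\mathbb E|P_E-\theta|\le C\sqrt{pH/n}$ for every process with $\theta\le p$.*

*(b) If $C\sqrt{H/(np)}\le\varepsilon\le1$, then under either form of regularization there is an $\varepsilon$-accurate procedure whose leaves predict their training proportions and for which*

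$$|\mathbb E[P_E]-\theta|\le C\,\frac{H}{n\varepsilon}$$

*for every process with $\theta\le p$.*

**Proof:** Let $\mathcal G$ be the class of trees on the $m+1$ coordinates $(x,y)$ with at most $2L$ leaves and values in $[-1,1]$. It contains $y$, and it contains $f$ and $(y-f)^2$ whenever $|f|\le L$. Let $\hat P_N$ be the empirical distribution of the first $N$ observations, and put

$$\Omega=\sup\{|(\hat P_N-P)g|:g\in\mathcal G,\ Pg^2\le p\}.$$

Appendix 2 shows that

$$\mathbb E[4\Omega+\Omega^2/p]\le C\sqrt{pH/N}\qquad\text{when }Np\ge H.\tag{7}$$

Suppose that $\Delta\ge0$ and $g,g'\in\mathcal G$ satisfy

$$Pg^2\le p,\qquad Pg'^2\le p+\Delta,\qquad\Delta\le|(\hat P_N-P)g|+|(\hat P_N-P)g'|.\tag{8}$$

Rescaling $g'$ shows that $\Delta\le\Omega+\Omega\sqrt{1+\Delta/p}\le2\Omega+\Delta/2+\Omega^2/(2p)$. Thus (8) implies $\Delta\le4\Omega+\Omega^2/p$.

For (a), take $N=n$, $\Delta=|P_E-\theta|$, $g=y$, and $g'=\hat f$. Mean preservation and $P\hat f^2\le P_E$ give (8), so (7) proves the claim.

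For (b), let $N=\lceil C_1H/(p\varepsilon^2)\rceil$, where $C_1$ is a large absolute constant. The condition on $\varepsilon$ ensures that $N\le n/2$. Choose $f'\in\mathcal T$ to minimize $\hat P_N(y-f')^2+\lambda|f'|$. By deleting redundant splits, we may assume that each leaf contains one of the first $N$ observations. Let $\hat f$ have the same leaves, filled with the proportions among all $n$ observations.

Fix $f\in\mathcal T$. We may assume that $R_P(f)+\lambda|f|\le p+\lambda$, since otherwise the tree that always predicts zero is a better comparator. Let $\Delta$ be the positive part of $R_P(f')+\lambda|f'|-R_P(f)-\lambda|f|$. Then (8) holds with $g=(y-f)^2$ and $g'=(y-f')^2$. Hence $\mathbb E[\Delta]\le C\sqrt{pH/N}$.

Now condition on the first $N$ observations. Let leaf $\ell$ have probability $V_\ell$ and true proportion $\eta_\ell$, with $\eta_\ell=0$ if $V_\ell=0$. The tree $\eta$ with these values satisfies $R_P(\eta)\le\min\{R_P(f'),p\}$. Suppose that $a_\ell\ge1$ of the first $N$ observations lie in the leaf, and let $d_\ell$ be their sum of $Y_i-\eta_\ell$. The function equal to $\mathrm{sign}(d_\ell)(y-\eta_\ell)$ on each leaf belongs to $\mathcal G$. It has mean zero and second moment at most $p$, so $\sum_\ell|d_\ell|\le N\Omega$.

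The number $M_\ell$ of later observations in the leaf is $\mathrm{Binomial}(n-N,V_\ell)$, which gives

$$V_\ell\,\mathbb E\Big[\frac1{a_\ell+M_\ell}\Big]\le V_\ell\,\mathbb E\Big[\frac1{1+M_\ell}\Big]\le\frac1{n-N+1}\le\frac2n.$$

Given $M_\ell$, the error $\hat f_\ell-\eta_\ell$ has mean $d_\ell/(a_\ell+M_\ell)$. Its second moment is at most $(d_\ell^2+M_\ell)/(a_\ell+M_\ell)^2\le(|d_\ell|+1)/(a_\ell+M_\ell)$. Summing over leaves and removing the conditioning, we obtain

$$|\mathbb E[P_E]-\theta|\le\frac{2N}{n}\mathbb E[\Omega],\qquad\mathbb E[R_P(\hat f)-R_P(\eta)]\le\frac{2N}{n}\mathbb E[\Omega]+\frac{2L}n.$$

By (7), the bias is at most $C\sqrt{pHN}/n$, which is of order $H/(n\varepsilon)$. The total excess in (2) is at most $C\sqrt{pH/N}$, which is at most $\varepsilon p$ when $C_1$ is large. □

## 4. Discussion

Suppose that $p$ is fixed or $p\ge1/m$, so that $\log(m/p)$ is of order $\log m$. For $C\sqrt{H/(np)}\le\varepsilon\le\varepsilon_0$, Theorems 3 and 4 determine the best guarantee available to a mean-preserving procedure:

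$$(\text{worst-case relative bias})\times(\text{relative error }\varepsilon)\ \asymp\ \frac{L\log m}{np}.$$

The denominator is, up to a factor of two, the expected number of minority observations. At the most accurate end of the range, the bias exceeds the standard error of the sample prevalence by a factor of order $\sqrt{L\log m}$. Theorem 2 shows that the standard algorithm reaches this level, and Theorem 4(a) shows that it is the worst possible. If $\varepsilon$ is fixed and $L$ grows in proportion to $n$, the worst-case bias does not vanish.

These results also distinguish two kinds of calibration. Isotonic regression fit to the training data preserves the training mean and does not refine the leaves. So does logistic recalibration with an intercept, fit to the training labels by maximum likelihood. Theorem 3 therefore applies to the calibrated tree whenever it is $\varepsilon$-accurate.

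Held-out data behave differently. In the proof of Theorem 4(b), take $N=\lfloor n/2\rfloor$ and fill the leaves using only the later observations, predicting zero in empty leaves. This is honest estimation (Athey and Imbens, 2016). Its bias comes only from empty leaves and has magnitude at most $\mathbb E\sum_\ell V_\ell(1-V_\ell)^{n-N}\le2L/n$. Given $M_\ell$, each leaf has mean squared error at most $2/(1+M_\ell)$, so filling the leaves adds at most $4L/n$ to the Brier score. This procedure has $\varepsilon$ of order $\sqrt{H/(np)}$, and it escapes Theorem 3 because it is not mean-preserving.

Our analysis has several limitations. The results concern the worst case, in which the size limit or penalty forces a choice among nearly tied splits. They do not contradict the simulation of Phelps et al. (2025), and they do not cover tuning that is free to remove the regularization altogether. Theorems 2 and 3 use discrete, dependent predictors, although Theorem 1 shows that the mechanism also operates with a uniform predictor. We have not optimized the constants, so Theorems 2–4 describe rates and do not give useful numerical values. Finally, when $p$ is smaller than every fixed power of $1/m$, our upper and lower bounds on the trade-off differ by the unbounded factor $\log(m/p)/\log m$.

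## 5. Conclusion

Regularization can reduce the bias of a tree fit to purity, but it introduces a bias of its own, which can be much larger and can favour either class. No splitting criterion or search strategy removes this bias while keeping both accuracy and agreement with the training prevalence. When predicted totals matter, estimating leaf values on held-out data provides a guarantee that an accurate, regularized tree with training proportions cannot match.

## Appendix 1

Here we prove (3). Say that a split lies in *gap* $j$ if its threshold is in $[j,j+1)$, for $1\le j<L$. Let $g$ be the number of gaps $j$ for which $h_j$ and $h_{j+1}$ share a leaf of $f$. Each of the other $L-1-g$ gaps contains a split. Since $f$ has $|f|-1$ splits, the number $k=|f|-L+g$ is nonnegative, and at most $k$ of those other gaps contain more than one split.

Call block $b$ *clean* if $h_{2b-1}$ and $h_{2b}$ lie in different leaves and gap $2b-1$ contains exactly one split. At most $g+k$ blocks are not clean. For a clean block, let $s_b$ be the predictor used by that split. For the other blocks, choose $s_b$ arbitrarily. This defines $S$.

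Let $\rho^2=\mu(f-f_S)^2$. Write $R_b$, $R_b^*$, and $\rho_b^2$ for the contributions of block $b$ to $R_\mu(f)$, $R_\mu(f_S)$, and $\rho^2$. Note that $R_b^*=vu\le u$.

A split outside gap $2b-1$ sends all points of block $b$ the same way. A clean block is therefore divided into the same two groups by $f$ as by $f_S$. Since $f_S$ is the $\mu$-mean of $Y$ on each group, $R_b-R_b^*=\rho_b^2$. The same identity holds for the leftover point $h_L$ when $L$ is odd.

For any other block, $\rho_b^2\le2R_b+2R_b^*$, so $R_b-R_b^*\ge\rho_b^2/2-2u$. Summing, and using $\lambda\ge2u$, gives

$$R_\mu(f)-R_\mu(f_S)+\lambda(|f|-L)\ \ge\ \frac{\rho^2}2-2u(g+k)+\lambda(k-g)\ \ge\ \frac{\rho^2}2-(2u+\lambda)g.$$

If $h_j$ and $h_{j+1}$ share a leaf, then $f$ takes one value on both, while $f_S$ takes the values $0$ and $v$. The two points contribute at least $av^2/2$ to $\rho^2$. Each heavy point belongs to at most two such pairs, so $\rho^2\ge gav^2/4$. Finally, $2u+\lambda\le0.044a\le av^2/16$. Hence $(2u+\lambda)g\le\rho^2/4$, which proves (3).

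## Appendix 2

Here we prove (7). We first bound the covering numbers of $\mathcal G$ by the standard random-sampling argument. Let $J=2L$ and $0<\tau\le1$. Round all leaf values towards zero to multiples of $\tau$. By adding redundant splits, we may assume that every tree has $J$ leaves.

On $q$ given points, the assignment of points to leaves is determined by the shape of the tree, the coordinate used at each split, and the number of points in each leaf. These have at most $4^J$, $(m+1)^J$, and $(e(1+q/J))^J$ possibilities, respectively. Each leaf has at most $3/\tau$ possible values. The rounded trees thus give at most $(12e(m+1)(1+q/J)/\tau)^J$ different vectors of predictions.

Suppose that $M\ge2$ rounded trees are more than $\tau$ apart in $L^2(Q)$, for some distribution $Q$. Any two disagree with probability greater than $\tau^2/4$. By a union bound, some sample of $q=\lceil8\tau^{-2}\log M\rceil$ points distinguishes them all. With $x=(\log M)/J$, we have $1+q/J\le16e^{x/2}/\tau^2$. The count above then gives $e^{x/2}\le192e(m+1)/\tau^3$.

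A maximal such set covers $\mathcal G$ at radius $2\tau$. Consequently, for every $Q$ and $0<\tau\le1$, the class $\mathcal G$ has an $L^2(Q)$ cover of radius $\tau$ and size at most $(Cm/\tau)^{12L}$.

We now use two published inequalities. Consider a pointwise measurable class of functions bounded by 1, with second moments at most $p$ and with covering numbers at most $(A/\tau)^\nu$ for every $Q$, where $A\ge e$ and $\nu\ge1$. Corollary 5.1 of Chernozhukov et al. (2014) states that the supremum $\Omega$ of $|(\hat P_N-P)g|$ over the class satisfies

$$\mathbb E[\Omega]\le C\left(\sqrt{\frac{p\,\nu\log(A/\sqrt p)}{N}}+\frac{\nu\log(A/\sqrt p)}N\right).$$

The Hoffmann-Jørgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) gives $(\mathbb E[\Omega^2])^{1/2}\le C(\mathbb E[\Omega]+1/N)$.

Our class is pointwise measurable, because thresholds can be approximated from above by rationals and leaf values by rationals of no larger magnitude. Also, $\nu\log(A/\sqrt p)\le CH$. When $Np\ge H$, the two inequalities give $\mathbb E[\Omega^2]\le CpH/N$. Since $H/N\le\sqrt{pH/N}$, this proves (7).
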